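\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\af}{\mathfrak{a}}
\newcommand{\bfr}{\mathfrak{b}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Noise-Induced Central Paths in Non-Expansive\\ Two-Time-Scale Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
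\maketitle

\begin{abstract}
A non-expansive map can have many fixed points, and existing guarantees for two-time-scale stochastic approximation do not say which one is reached. We study this question for the projected Lagrangian iteration, where the projection of the faster iterate causes the non-expansiveness. We show that i.i.d.\ gradient noise with a positive density turns this iteration into an interior-point method, on every convex body. After averaging over the noise, the slower operator is strongly monotone, with modulus proportional to the faster step size. Its zeros form a strictly feasible central path whose limit points lie in the relative interiors of the primal and dual solution sets. For polynomial step sizes $\alpha_k,\beta_k$ with separated time-scales, we prove a sharp dichotomy. If $\sum\alpha_k\beta_k<\infty$, the multipliers have a random limit whose support is the entire multiplier set. Otherwise they forget both the initial condition and the realized noise, and off the critical line they follow the central path at an explicit mean square rate. On polytopes the dual path converges, and on boxes its limit minimizes an explicit barrier. The results allow a non-expansive faster map with many fixed points. In particular, the unmodified iteration finds strictly complementary solutions of linear programs and maximum-rank solutions of semidefinite programs.
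\end{abstract}

\section{Introduction}
Stochastic approximation (SA) computes fixed points of maps that can only be evaluated with noise \cite{Borkar}. In its two-time-scale form, two coupled iterates use step sizes $\alpha_k$ and $\beta_k$ with $\beta_k/\alpha_k\to0$. Chandak \cite{Chandak} gave a finite-time analysis for a contractive faster map and a non-expansive slower map. A motivating example there is the Lagrangian iteration
\begin{equation}\label{iter}
\begin{aligned}
x_{k+1}&=\PP_\XX\big(x_k-\alpha_k(F(x_k)+A^T\lambda_k-M_{k+1})\big),\\
\lambda_{k+1}&=\lambda_k+\beta_k(Ax_k-b_0).
\end{aligned}
\end{equation}
Here $\PP_\XX$ is the projection onto a convex set $\XX\subset\RR^{d_1}$, $\lambda_k\in\RR^{d_2}$, and $M_{k+1}$ is gradient noise. For $F=-\nabla H_0$, this is a stochastic Arrow--Hurwicz method for maximizing $H_0$ over $\XX$ subject to $Ax=b_0$. If $-F$ collects the utility gradients of the players in a game, then $\lambda_k$ is a price vector with which a manager enforces a shared constraint \cite{CBB}.

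For strongly concave $H_0$, Lemma 5.6 of \cite{Chandak} identifies the projection as the reason that contraction is lost. Without the projection, the slower operator is strongly monotone. With it, the operator is only co-coercive, and its zeros, the Lagrange multipliers, can form a continuum $\Lambda^*$. Residual bounds and convergence to $\Lambda^*$ then leave a basic question open: \emph{which multiplier does the algorithm find?} Different points of $\Lambda^*$ charge different prices and certify different sets of constraints as binding.

In this paper, we show that the noise restores the strong monotonicity that the projection removes. The restored modulus is of order $\alpha_k$, so it is absent from the limiting ODE. It accumulates at rate $\alpha_k\beta_k$, and it acts like the barrier of an interior-point method.

We prove the following.
\begin{enumerate}
\item For every convex body $\XX$, the noise-averaged slower operator at faster step size $\eta$ is $c\eta$-strongly monotone on bounded sets. Its zeros define a \emph{stochastic central path}. This path is strictly feasible and has gap $\mathcal O(\eta)$, and its limit points are maximally complementary (Theorem \ref{thm:path}).
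\item The condition $\sum\alpha_k\beta_k=\infty$ is the exact threshold between random and deterministic selection of a multiplier. Beyond the critical line, we give a finite-time bound on the distance from the last iterate to the path (Theorem \ref{thm:main}).
\item On a polytope, the selected multiplier is a single point, independent of the initial condition and of the step size parameters. On a box, we identify it as the minimizer of a barrier with logarithmic singularities (Theorem \ref{thm:poly}).
\item We do not require a contractive faster map or a unique faster fixed point. A non-expansive faster time-scale was proposed as a future direction in \cite{Chandak}, where a uniqueness assumption was expected to be needed. For \eqref{iter} with any smooth concave objective, we also show that the averaged primal iterates accumulate only in the relative interior of the solution set (Theorem \ref{thm:primal}).
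\end{enumerate}

\subsection{Related Work}
Chandak \cite{Chandak} proved a mean square residual rate of $\mathcal O(k^{-1/4+\epsilon})$ and almost sure convergence to the fixed point set. Sarkar and Aggarwal \cite{SA} obtained the exponents $1/3$ and $1/2$ for modified algorithms that use explicit Tikhonov regularization and derivative information. Singh, Borkar and Moulines \cite{SBM} gave concentration bounds for projected iterations around their limiting ODE. Tamizholi, Chandak and Singh \cite{TCS} found near-optimal residual rates for a single time-scale. These results do not identify the fixed point selected by the unregularized iteration.

Noise is known to move stochastic gradient descent along a smooth manifold of minimizers \cite{Katz,LWA}, and the stationary bias of two-time-scale SA near a stable equilibrium is studied in \cite{LBG,MS}. The drift in those works comes from nonlinearity of the update. Ours comes from the projection, is present for linear objectives, and needs no regularity of the boundary of $\XX$. It is related to the failure of projected stochastic gradient descent to stay on the active constraints \cite{DR}.

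Maximal complementarity is a characteristic property of interior-point methods \cite{GY,GS}, and stochastic methods with an explicit barrier have been developed \cite{CKRW}. The closest antecedent of our path is due to Abernethy and Hazan \cite{AH}. They showed that the means of the Gibbs measures in simulated annealing form the central path of the entropic barrier \cite{BE}. The invariant laws of the projected recursion are in general not Gibbs measures, and $F$ need not be a gradient, so we use couplings instead. Our threshold parallels the distinction between slowly and rapidly vanishing \emph{explicit} regularization found by Attouch and Cominetti \cite{AC}.

\subsection{Outline and Notation}
Section \ref{sec:main} states the main results, and Section \ref{sec:outline} outlines their proofs. Section \ref{sec:primal} treats the primal iterates, Section \ref{sec:app} gives applications, and Section \ref{sec:conc} lists what remains open. Complete proofs are in the appendices.

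We write $\|\cdot\|$ for the Euclidean norm, $\|Y\|_q=(\EE\|Y\|^q)^{1/q}$, $B(x,r)$ for a closed ball, $\ri$ for relative interior, and $N(x)$ for the normal cone of $\XX$ at $x$. We abbreviate $\PP=\PP_\XX$ and $F_\lambda(x)=F(x)+A^T\lambda$. The positive constants $c,C$ may change from line to line. They may depend on the problem data, the noise law, the step size parameters and the initial condition, but not on time indices or on $\eta$.

\section{Central Path in the Slower Time-Scale}\label{sec:main}
We run \eqref{iter} from a deterministic point $(x_0,\lambda_0)\in\XX\times\RR^{d_2}$. The first assumption is Slater's condition.

\begin{assumption}\label{as:set}
The set $\XX$ is compact and convex, $A$ has full row rank, and there is a ball $B(x^\circ,r)\subset\XX$ with $r>0$ and $Ax^\circ=b_0$.
\end{assumption}

The next assumption makes the faster map non-expansive.

\begin{assumption}\label{as:F}
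For some $L>0$ and all $x,x'\in\RR^{d_1}$,
$$\ip{F(x)-F(x')}{x-x'}\ge L^{-1}\|F(x)-F(x')\|^2.$$
In addition, one of the following holds.
\begin{itemize}
\item[(S)] $F$ is $\rho$-strongly monotone for some $\rho>0$. In this case we set $\kappa=1$.
\item[(G)] $F=-\nabla H_0$ for a concave function $H_0$. In this case we set $\kappa=3$.
\end{itemize}
\end{assumption}

Case (S) covers all strongly monotone Lipschitz maps and gives a contractive faster time-scale. Case (G) covers all smooth concave objectives, including linear ones. In case (G) we write
$$\LL(x,\lambda)=H_0(x)-\ip{\lambda}{Ax-b_0},\qquad \Phi(\lambda)=\max_{x\in\XX}\LL(x,\lambda),\qquad \Phi^*=\min_\lambda\Phi(\lambda).$$

A \emph{solution} is a pair with $x\in\XX$, $Ax=b_0$ and $-F_\lambda(x)\in N(x)$. Solutions exist under Assumptions \ref{as:set} and \ref{as:F} \cite{FP}. Two solutions $(x,\lambda)$ and $(x',\lambda')$ satisfy $\ip{F(x)}{x'-x}\ge0$ and $\ip{F(x')}{x-x'}\ge0$. Co-coercivity then gives $F(x)=F(x')$ and $\ip{F(x)}{x'-x}=0$. Hence the solution set is a product $\XX^*\times\Lambda^*$ of convex sets, and for any $x^*\in\XX^*$,
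$$\Lambda^*=\{\lambda:-s(\lambda)\in N(x^*)\},\qquad s(\lambda):=F(x^*)+A^T\lambda .$$
Both sets are compact, the second by Assumption \ref{as:set}. We call $s(\lambda)$ the \emph{dual slack}, and we call the pairs in $\ri\XX^*\times\ri\Lambda^*$ \emph{maximally complementary}. We measure optimality by
$$\Gap(x,\lambda)=\max_{z\in\XX}\ip{F_\lambda(z)}{x-z}.$$
For $x\in\XX$ this is non-negative, and it vanishes exactly when $-F_\lambda(x)\in N(x)$.

\begin{assumption}\label{as:noise}
The vectors $M_k$ are i.i.d.\ with mean zero and finite moments of all orders. They have a density that is bounded away from zero on every bounded set.
\end{assumption}

Any non-degenerate Gaussian law qualifies. This assumption is stronger than the martingale assumption of \cite{Chandak}. Subsection \ref{sec:game} shows that the selection can fail for bounded noise.

\begin{assumption}\label{as:step}
The step sizes are $\alpha_k=\alpha(k+K_1)^{-\af}$ and $\beta_k=\beta(k+K_1)^{-\bfr}$, with $\alpha,\beta>0$, $K_1\ge1$ and $0<\af<\bfr<1$.
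\end{assumption}

Let $\eta_0=\min\{1,r/3,1/(3L)\}$. For $0<\eta\le\eta_0$ and a fixed $\lambda$, consider the Markov chain
\begin{equation}\label{frozen}
X_{j+1}=\PP\big(X_j-\eta(F_\lambda(X_j)-M_{j+1})\big).
\end{equation}
It has a unique invariant law $\pi_{\eta,\lambda}$ (Lemma \ref{lem:mix}), whose mean we denote by $m_\eta(\lambda)$. The \emph{averaged slower operator} is $T_\eta(\lambda)=b_0-Am_\eta(\lambda)$.

\begin{theorem}\label{thm:path}
Suppose that Assumptions \ref{as:set}--\ref{as:noise} hold.
\begin{enumerate}[label=\alph*)]
\item For every $R$ there is $c_R>0$ such that, for all $\eta\le\eta_0$ and $\|\lambda\|,\|\lambda'\|\le R$,
$$\ip{T_\eta(\lambda)-T_\eta(\lambda')}{\lambda-\lambda'}\ge c_R\,\eta\,\|\lambda-\lambda'\|^2.$$
Whenever $\Lambda^*$ has more than one point, the order $\eta$ cannot be improved.
\item The operator $T_\eta$ has a unique zero $\lambda^c(\eta)$. Put $x^c(\eta)=m_\eta(\lambda^c(\eta))$. The path $\eta\mapsto(x^c(\eta),\lambda^c(\eta))$ is bounded and continuous on $(0,\eta_0]$, and
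$$x^c(\eta)\in\operatorname{int}\XX,\qquad Ax^c(\eta)=b_0,\qquad \Gap(x^c(\eta),\lambda^c(\eta))\le C\eta.$$
In case (G), the duality gap $\Phi(\lambda^c(\eta))-H_0(x^c(\eta))$ is also at most $C\eta$.
\item Every limit point of the path as $\eta\downarrow0$ lies in $\ri\XX^*\times\ri\Lambda^*$.
\end{enumerate}
\end{theorem}

We call this path the \emph{stochastic central path}. The faster step size takes the place of the barrier parameter. The next theorem describes when the iteration follows the path.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:set}--\ref{as:step} hold. Then $\dist(\lambda_k,\Lambda^*)\to0$ almost surely. Moreover:
\begin{enumerate}[label=\alph*)]
\item If $\af+\bfr>1$, then $\lambda_k$ converges almost surely. For every initial condition, the support of the law of its limit is all of $\Lambda^*$.
\item If $\af+\bfr\le1$ and $\bfr>\kappa\af$, then there is a deterministic sequence $\bar\lambda_k$, independent of $(x_0,\lambda_0)$, such that $\lambda_k-\bar\lambda_k\to0$ almost surely.
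\item If $\af+\bfr<1$ and $\bfr>\kappa\af$, then $\lambda_k-\lambda^c(\alpha_k)\to0$ almost surely, and there are constants $C,k_0$ such that
\begin{equation}\label{rate}
\EE\big[\|\lambda_k-\lambda^c(\alpha_k)\|^2\big]\le C\left(\frac{1}{k^{\bfr-\kappa\af}}+\frac{\log k}{k^{1-\af-\bfr}}\right)\quad\text{for all }k\ge k_0.
\end{equation}
In particular, almost surely every limit point of $\lambda_k$ lies in $\ri\Lambda^*$.
\item If $\af+\bfr=1$, $\bfr>\kappa\af$, and $\lambda^c(\eta)$ has a limit as $\eta\downarrow0$, then $\lambda_k$ converges to that limit almost surely.
\end{enumerate}
\end{theorem}

\subsubsection*{Rate and Step Size Choice}
For $\af<1/(\kappa+1)$, the choice $\bfr=(1+(\kappa-1)\af)/2$ balances the two terms in \eqref{rate}. It gives the rate $\mathcal O(k^{-(1-(\kappa+1)\af)/2}\log k)$. A small $\af$ gives close tracking, but the gap $\mathcal O(k^{-\af})$ of the tracked point then decays slowly. The bound controls the distance to a specific point, and it assumes no error bound or regularity condition on $\Lambda^*$.

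\subsubsection*{Comparison with Square-Summable Step Sizes}
Square-summable step sizes, including all those analyzed in \cite{Chandak}, fall under part a). No multiplier is selected in that regime. The experiments in \cite{Chandak} found $(\af,\bfr)=(0.4,0.6)$ to be among the fastest choices, although it lies outside the assumptions of the non-expansive bounds there. This pair lies on the critical line $\af+\bfr=1$. In case (S), parts a) and b) together cover every pair $0<\af<\bfr<1$.

\subsection{Polyhedral Variant}
For polytopes, the dual path has a limit. For boxes we can describe the limit explicitly.

Suppose that $\XX$ is a product of intervals. Let $I$ be the set of coordinates $i$ for which $s_i(\lambda)$ does not vanish identically on $\Lambda^*$. For $i\in I$ there is a sign $\varsigma_i\in\{-1,1\}$ with $|s_i|=\varsigma_is_i$ on $\Lambda^*$. Let $S^i_n$ be $\varsigma_i$ times the $i$-th coordinate of $M_1+\dots+M_n$, let $\sigma_i^2=\EE[(S^i_1)^2]$, and define
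$$\psi_i(t)=\sum_{n\ge1}\frac1{2n^2}\,\EE\big[\max\{S_n^i-nt,0\}^2\big],\qquad t\ge0.$$

\begin{theorem}\label{thm:poly}
Suppose that Assumptions \ref{as:set}--\ref{as:step} hold and that $\XX$ is a polytope.
\begin{enumerate}[label=\alph*)]
\item As $\eta\downarrow0$, $\lambda^c(\eta)$ converges to a point $\lambda^\dagger\in\ri\Lambda^*$. Hence $\lambda_k\to\lambda^\dagger$ almost surely whenever $\kappa\af<\bfr\le1-\af$.
\item If $\XX$ is a box, then $\lambda^\dagger$ is the unique minimizer over $\Lambda^*$ of
$$\sum_{i\in I}\psi_i(|s_i(\lambda)|),\qquad\text{and}\qquad \psi_i(t)\sim\frac{\sigma_i^2}{2}\log\frac1t\quad\text{as }t\downarrow0.$$
If the noise is multiplied by a factor tending to infinity, then $\lambda^\dagger$ tends to the weighted analytic center $\arg\max_{\lambda\in\Lambda^*}\sum_{i\in I}\sigma_i^2\log|s_i(\lambda)|$.
\end{enumerate}
\end{theorem}

\section{Proof Outline}\label{sec:outline}
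The lemmas of this section are stated under Assumptions \ref{as:set}--\ref{as:step}. They are proved in Appendices \ref{app:path} and \ref{app:main}.

The first lemma is the source of strong monotonicity. We run two copies of the faster iteration with the same noise and different multipliers. With probability bounded below, the noise carries one copy away from the boundary. On that event the projection cannot hide the difference between the multipliers, and a definite amount of squared distance is dissipated.

\begin{lemma}\label{lem:diss}
Let $0<\eta\le\eta_0$.
\begin{enumerate}[label=\alph*)]
\item For every $R$ there is $p_R>0$, independent of $\eta$, such that the chain \eqref{frozen} satisfies $\Prob(B(X_1,2\eta)\subset\XX\mid X_0=x)\ge p_R$ for all $x\in\XX$ and $\|\lambda\|\le R$.
\item For $x,\bar x\in\XX$ and $u,y\in\RR^{d_1}$, let $x^+=\PP(x-\eta(F(x)+y+u))$ and $\bar x^+=\PP(\bar x-\eta(F(\bar x)+y))$. Put $\delta=x-\bar x$ and $\delta^+=x^+-\bar x^+$, and let $\mathbb I$ be the indicator of $B(\bar x^+,\eta)\subset\XX$. Then
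$$\|\delta^+\|^2\le\|\delta\|^2-2\eta\ip{u}{\delta^+}-\eta\ip{F(x)-F(\bar x)}{\delta}-\frac{\eta^2}{18}\,\mathbb I\,\min\{\|u\|^2,1\}.$$
\end{enumerate}
\end{lemma}

The second lemma replaces uniqueness of the faster fixed point by uniqueness of an invariant law.

\begin{lemma}\label{lem:mix}
Run \eqref{frozen} with deterministic time-varying multipliers and step sizes $\eta_j\in[\eta,\eta_0]$. Two copies started at $x,x'\in\XX$ can be coupled so that
$$\EE\|X_j-X_j'\|\le C(\|x-x'\|+\eta)\exp\big(-c\,\eta^{(1+\kappa)/2}j\big).$$
The constants do not depend on the multipliers. In particular, $\pi_{\eta,\lambda}$ exists, is unique, and is weakly continuous in $(\eta,\lambda)$.
\end{lemma}

Taking stationary expectations in Lemma \ref{lem:diss} gives Theorem \ref{thm:path}a). For the dual half of part c), we write the negative dual slack as the mean of the normal vector removed by the projection. We then show that this normal vector can point arbitrarily close to the direction of any negative optimal slack. For the primal half, we show that the limiting invariant laws put mass near a relative interior solution.

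To study the iterates, we compare them with a \emph{reference process}. It is driven by the same noise, but its multiplier is deterministic:
\begin{equation}\label{ref}
\bar x_{j+1}=\PP\big(\bar x_j-\eta_j(F_{\bar\lambda_j}(\bar x_j)-M_{j+1})\big),\qquad
\bar\lambda_{j+1}=\bar\lambda_j+\beta_j(A\,\EE\bar x_j-b_0).
\end{equation}
On a time interval $[k,n]$ we use two solutions of \eqref{ref}.
\begin{itemize}
\item The \emph{mean-field reference} has $\eta_j=\alpha_j$ and starts at time $0$ from $(x^\circ,0)$. For it we set $h=0$.
\item The \emph{stationary reference} has $\eta_j=\alpha_n$ and $\bar\lambda_j=\lambda^c(\alpha_n)$. It starts at time $k$ from the corresponding invariant law, independently of the noise. For it we set $h=(n-k)/n$.
\end{itemize}

\begin{lemma}\label{lem:stab}
There is $R$ such that $\Prob(\sup_{j\ge k}\|\lambda_j\|>R)\le C_qk^{-q}$ for all $k,q\ge1$. Also, $\dist(\lambda_k,\Lambda^*)\to0$ almost surely, and the mean-field multipliers $\bar\lambda_k$ are bounded.
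\end{lemma}

The restoring force has order $\alpha_k$, which is much smaller than the typical fluctuation of $Ax_k$. We therefore cannot treat the faster tracking error as a perturbation. Instead we use a weighted distance in which the primal and dual cross terms cancel, and we remove the fluctuation of the reference by a Poisson-equation corrector, as in \cite{BMP}.

\begin{lemma}\label{lem:comp}
Suppose $\bfr>\kappa\af$. Let $n$ be large and $3n/4\le k\le n$, and put $\gamma=\alpha_n\beta_n$ and $\theta=\beta_n/\alpha_n^\kappa$. For either reference,
$$\|\lambda_n-\bar\lambda_n\|^2\le e^{-c\gamma(n-k)}\|\lambda_k-\bar\lambda_k\|^2+Z_{k,n},$$
where $\EE Z_{k,n}\le C\theta+Ch\min\{1,\gamma(n-k)\}$. For the mean-field reference, we also have $\|Z_{k,n}\|_q\le C_q\sqrt\theta$ for all $q\ge2$.
\end{lemma}

The mean-field reference gives Theorem \ref{thm:main}b), and the stationary reference gives parts c) and d). Part a) follows from a supermartingale bound and a steering argument.

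\section{Non-Unique Fixed Points in the Faster Time-Scale}\label{sec:primal}
In case (G), the faster map can have many fixed points, and the noise keeps moving $x_k$ among them. We therefore consider the tail average
$$\tilde x_k=\frac1k\sum_{j=k}^{2k-1}x_j.$$
The condition $\bfr>3\af$ has a simple interpretation. The faster chain mixes within order $\alpha_k^{-2}$ steps, and its invariant law can react to multiplier changes of order $\alpha_k$. The condition says that the multiplier moves by $\mathcal O(\beta_k\alpha_k^{-2})=o(\alpha_k)$ in that time.

\begin{theorem}\label{thm:primal}
Suppose that Assumptions \ref{as:set}--\ref{as:step} hold with case (G), and that $3\af<\bfr\le1-\af$. Then almost surely every limit point of $\tilde x_k$ lies in $\ri\XX^*$. If in addition $\af+\bfr<1$ or $\XX$ is a polytope, then almost surely every limit point of $(\tilde x_k,\lambda_k)$ is a maximally complementary solution.
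\end{theorem}

The proof is in Appendix \ref{app:primal}.

\section{Applications}\label{sec:app}
\subsection{Linear and Semidefinite Programming}
Theorem \ref{thm:primal} gives \eqref{iter} two guarantees that are usually obtained from a barrier.

\begin{corollary}\label{cor:lp}
In the setting of Theorem \ref{thm:primal}, the following hold almost surely.
\begin{enumerate}[label=\alph*)]
\item Let $H_0$ be linear and $\XX=[0,1]^{d_1}$. Every limit point $x$ of $\tilde x_k$ is strictly complementary to $\lambda^\dagger$: for each $i$, exactly one of $0<x_i<1$ and $s_i(\lambda^\dagger)\ne0$ holds.
\item Let $\XX=\{X\succeq0:\operatorname{tr}X\le1\}$ in the space of symmetric matrices. Every limit point of $\tilde x_k$ is an optimal solution of maximum rank.
\end{enumerate}
\end{corollary}
\begin{proof}
A non-negative affine function on a convex set that vanishes at a relative interior point vanishes on the whole set. For a), the Goldman--Tucker theorem \cite{GT} says that a strictly complementary pair exists. Apply the observation to $x_i$ and $1-x_i$ on $\XX^*$, and to $|s_i|$ on $\Lambda^*$. For b), apply it to $X\mapsto v^TXv$ for each $v$ in the kernel of the limit point.
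\end{proof}

\subsection{Prices in Strongly Monotone Games}\label{sec:game}
Let $\XX$ be the product of the players' action sets. Theorems \ref{thm:main}a) and \ref{thm:poly}a) give the following.

\begin{corollary}
Suppose that Assumptions \ref{as:set}--\ref{as:step} hold with case (S), that the action sets are polytopes, and that the equilibrium price is not unique. Then the prices $\lambda_k$ converge almost surely, and their limit is deterministic if and only if $\sum_k\alpha_k\beta_k=\infty$.
\end{corollary}

For example, take $\XX=[0,1]^2$, $A=(1,-1)$, $b_0=0$ and $F(x)=x+(c_1,c_2)^T$ with $c_1,c_2>0$. Then $x^*=0$, $s(\lambda)=(c_1+\lambda,c_2-\lambda)^T$ and $\Lambda^*=[-c_1,c_2]$. Let the noise be standard Gaussian. If $\af+\bfr>1$, the limiting price falls in any given subinterval of $\Lambda^*$ with positive probability. If $\af+\bfr\le1$, it equals the midpoint $(c_2-c_1)/2$ almost surely.

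The example also shows that Assumption \ref{as:noise} cannot simply be dropped. If $c_1=c_2=2$ and the noise takes values in $[-1,1]^2$, then every state $(0,\lambda)$ with $|\lambda|\le1$ is absorbing.

\section{Conclusion}\label{sec:conc}
The projection in the Lagrangian iteration makes the slower map non-expansive, but projection and noise together supply a vanishing barrier. The barrier determines the selected multiplier when $\sum\alpha_k\beta_k=\infty$, and fails to do so otherwise.

Three questions remain open. We do not know whether the path converges for every convex body, so on the critical line we identify the limit only when it does. In case (G), our selection results do not cover $\af<\bfr\le3\af$ with $\af+\bfr\le1$. Finally, our couplings use additive i.i.d.\ noise, and state-dependent or Markovian noise would need further arguments.

\appendix
\section{Proofs required for Theorem \ref{thm:path}}\label{app:path}
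We first record some elementary facts. Let $D$ be the diameter of $\XX$. If $x\in\XX$ and $x^+=\PP(x-\eta g)$, then
\begin{equation}\label{normal}
x^+=x-\eta(g+\nu),\qquad \nu\in N(x^+),\qquad \|\nu\|\le\|g\|.
\end{equation}
For all $z\in\XX$ we have
\begin{align}
\|x^+-z\|^2&\le\|x-z\|^2-2\eta\ip{g}{x^+-z}-\|x^+-x\|^2,\label{P1}\\
\|x^+-z\|^2&\le\|x-z\|^2-2\eta\ip{g}{x-z}+\eta^2\|g\|^2.\label{P2}
\end{align}
For $\lambda\ne0$, the point $z=x^\circ-rA^T\lambda/\|A^T\lambda\|$ belongs to $\XX$ and satisfies
\begin{equation}\label{slater}
\ip{\lambda}{b_0-Az}=r\|A^T\lambda\|\ge c\|\lambda\|.
\end{equation}

\subsection{Proof for Lemma \ref{lem:diss}}
a) By convexity, $\XX$ contains the ball of radius $3\eta$ around $x+(3\eta/r)(x^\circ-x)$. Hence $B(X_1,2\eta)\subset\XX$ whenever $M_1$ is within distance $1$ of $F_\lambda(x)+(3/r)(x^\circ-x)$. These centers range over a bounded set, so Assumption \ref{as:noise} gives the claim.

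b) Let $f=F(x)-F(\bar x)$ and $v=(\delta^+-\delta)/\eta$. By \eqref{normal}, $v=-(f+u+\nu-\bar\nu)$ with $\nu\in N(x^+)$ and $\bar\nu\in N(\bar x^+)$. Therefore
\begin{align*}
\|\delta^+\|^2-\|\delta\|^2&=2\eta\ip{v}{\delta^+}-\eta^2\|v\|^2\\
&=-2\eta\ip{u}{\delta^+}-2\eta\ip{f}{\delta}-2\eta^2\ip{f}{v}-\eta^2\|v\|^2-2\eta\ip{\nu-\bar\nu}{\delta^+}.
\end{align*}
We have $-2\ip fv\le2\|f\|^2+\frac12\|v\|^2$, and $\eta\ip f\delta\ge3\eta^2\|f\|^2$ because $\eta\le1/(3L)$. So the right side is at most
$$-2\eta\ip{u}{\delta^+}-\eta\ip f\delta-\eta^2\Big(\|f\|^2+\tfrac12\|v\|^2+\tfrac2\eta\ip{\nu-\bar\nu}{\delta^+}\Big).$$
The three terms in parentheses are non-negative. Suppose $\mathbb I=1$. Then $\bar\nu=0$, and testing $\nu\in N(x^+)$ against $B(\bar x^+,\eta)$ gives $\ip{\nu}{\delta^+}\ge\eta\|\nu\|$. Since $u=-(f+v+\nu)$, one of $\|f\|,\|v\|,\|\nu\|$ is at least $\|u\|/3$. The sum in parentheses is then at least $\min\{\|u\|^2,1\}/18$. \qed

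\subsection{Proof for Lemma \ref{lem:mix}}
Co-coercivity gives
\begin{equation}\label{nonexp}
\|x-x'-\eta_j(F(x)-F(x'))\|^2\le\|x-x'\|^2-\eta_j\ip{F(x)-F(x')}{x-x'}.
\end{equation}
In case (S), the right side is at most $(1-\rho\eta_j)\|x-x'\|^2$, so it suffices to use the same noise in both copies.

In case (G), we use a Mineka coupling \cite{Lindvall} with a concave distance function, in the spirit of \cite{Eberle}. For Gaussian noise, this order of mixing time is known from \cite{AT}. Let $U$ be uniform on the unit ball. There is $p>0$ such that the noise law dominates $p(\operatorname{law}(U)+\operatorname{law}(U+e))$ for every $\|e\|\le1$. We can thus couple two noise vectors so that they equal $(U,U+e)$ with probability $p$, equal $(U+e,U)$ with probability $p$, and coincide otherwise.

Let $y,y'$ be the two points after the drift step and before the noise. By \eqref{nonexp}, $d:=\|y-y'\|\le\|X_j-X_j'\|\le D$. If $d=0$, use equal noise. Otherwise put $t=\min\{d,\eta\}$ and $e=t(y-y')/(\eta_jd)$. The distance before projection is then $d-t$ or $d+t$ with probability $p$ each, and $d$ otherwise.

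The function $\phi(d)=\eta^2\mathbf 1_{\{d>0\}}+d(2D+2-d)$ is increasing on $[0,D+1]$. For $d>0$,
$$\phi(d+t)+\phi(d-t)-2\phi(d)=-2t^2-\eta^2\mathbf 1_{\{d\le\eta\}}\le-\eta^2\le-c\eta^2\phi(d).$$
Projection does not increase distances, so $\EE\phi(\|X_j-X_j'\|)$ contracts by a factor $1-c\eta^2$ at each step. The bound follows from $d\le\phi(d)\le C(d+\eta)$.

For fixed $(\eta,\lambda)$, the chain is Feller on a compact set and so has an invariant law. The coupling bound makes this law unique. The update is continuous in $(x,\eta,\lambda)$, so weak limits of invariant laws are invariant for the limiting parameters. This gives continuity. \qed

\subsection{Two Technical Lemmas}
We use standard facts about faces \cite[Sections 6 and 18]{Rock}. The faces of a closed convex set are closed, and their relative interiors partition the set. Also, if $\mathcal C$ is convex, $y^*\in\ri\mathcal C$ and $\epsilon>0$, then
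\begin{equation}\label{prolong}
y+\epsilon(y-y^*)\in\mathcal C\quad\Longrightarrow\quad y\in\ri\mathcal C.
\end{equation}

\begin{lemma}\label{lem:face}
Let $Y$ be an integrable random vector in a closed convex set $K$, and let $K_0$ be the face with $\EE Y\in\ri K_0$. Then $Y\in K_0$ almost surely.
\end{lemma}
\begin{proof}
If $\EE Y\notin\ri K$, there is a supporting hyperplane at $\EE Y$ that does not contain $K$. It contains $Y$ almost surely. Intersect $K$ with this hyperplane and use induction on the dimension.
\end{proof}

For the next lemma, assume case (G). Fix $x^*\in\ri\XX^*$ and $\lambda^*\in\Lambda^*$. Let $\sigma^2>0$ be the least eigenvalue of the noise covariance, and put
$$G(x)=\Phi^*-\LL(x,\lambda^*),\qquad \varphi_t(x)=e^{-t\|x-x^*\|^2}.$$
The function $G$ is convex and non-negative on $\XX$.

\begin{lemma}\label{lem:spread}
\begin{enumerate}[label=\alph*)]
\item For $\|\lambda\|\le R$, $t\ge1$ and $X_0=x\in\XX$, one step of \eqref{frozen} satisfies
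$$\frac{\EE\varphi_t(X_1)-\varphi_t(x)}{t\eta^2}\ge\varphi_t(x)\Big(2t\sigma^2\|x-x^*\|^2-C_R-\frac{2(\Phi(\lambda)-\Phi^*)}{\eta}\Big)-C_{R,t}\,\eta.$$
\item Let $\pi$ be a probability measure on $\XX$ with mean $\bar x$, such that $A\bar x=b_0$ and $\int G\,d\pi=0$. Suppose that a non-zero measure $0\le\pi'\le\pi$ and a constant $C'$ satisfy
\begin{equation}\label{spread}
\int\varphi_t(x)\big(2t\sigma^2\|x-x^*\|^2-C'\big)\,d\pi'(x)\le0\quad\text{for all integers }t\ge1.
\end{equation}
Then $\bar x\in\ri\XX^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
a) Put $g=F_\lambda(x)-M_1$. Projection does not increase the distance to $x^*$, so $\varphi_t(X_1)\ge\varphi_t(x-\eta g)$. The third derivatives of $\varphi_t$ are bounded. By Taylor's formula, $\EE\varphi_t(X_1)-\varphi_t(x)$ is at least
$$\varphi_t(x)\Big(2t\eta\ip{F_\lambda(x)}{x-x^*}+2t^2\eta^2\EE\ip{g}{x-x^*}^2-t\eta^2\EE\|g\|^2\Big)-C_{R,t}\eta^3.$$
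Concavity gives $\ip{F_\lambda(x)}{x-x^*}\ge\LL(x^*,\lambda)-\LL(x,\lambda)\ge\Phi^*-\Phi(\lambda)$. Also $\EE\ip{g}{x-x^*}^2\ge\sigma^2\|x-x^*\|^2$. This proves a).

b) If $x^*$ were outside the support of $\pi'$, the integrand in \eqref{spread} would be positive on that support for large $t$. Hence $x^*$ is in the support of $\pi$. The measure $\pi$ is carried by the convex set $K=\{x\in\XX:G(x)=0\}$. By Lemma \ref{lem:face}, $x^*$ belongs to the face of $K$ that has $\bar x$ in its relative interior. So $\bar x+\epsilon(\bar x-x^*)\in K$ for some $\epsilon>0$. This point satisfies $Ax=b_0$ and thus lies in $\XX^*$. Now apply \eqref{prolong}.
\end{proof}

\subsection{Proof for Theorem \ref{thm:path}}
Let $X\sim\pi_{\eta,\lambda}$, let $M$ be an independent noise vector, and put $g=F_\lambda(X)-M$ and $X^+=\PP(X-\eta g)$. Stationarity and \eqref{P2} give
\begin{equation}\label{stat}
\EE\ip{F_\lambda(X)}{X-z}\le C_R\,\eta\qquad\text{for all }z\in\XX,\ \|\lambda\|\le R.
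\end{equation}

\subsubsection*{Strong Monotonicity}
Drive the chains for $\lambda$ and $\lambda'$ by the same noise. The pair is a Feller chain on $\XX^2$. It has an invariant law, whose marginals must be $\pi_{\eta,\lambda}$ and $\pi_{\eta,\lambda'}$. Take expectations under this law in Lemma \ref{lem:diss}, with $u=A^T(\lambda-\lambda')$. We get
$$\ip{T_\eta(\lambda)-T_\eta(\lambda')}{\lambda-\lambda'}=-\ip{u}{m_\eta(\lambda)-m_\eta(\lambda')}\ge\frac{p_R\,\eta}{36}\min\{\|u\|^2,1\}.$$
Since $A^T$ is injective and $u$ is bounded, this is the inequality in a).

For sharpness, take distinct $\lambda,\lambda'\in\ri\Lambda^*$. On $\XX-x^*$, the linear forms $\ip{s(\lambda)}{\cdot}$ and $\ip{s(\lambda')}{\cdot}$ are non-negative. Each is at most a constant multiple of the other, because the segment $[\lambda,\lambda']$ extends in $\Lambda^*$ beyond both ends. By \eqref{stat} with $z=x^*$ and monotonicity of $F$, both forms are $\mathcal O(\eta)$ at $m_\eta(\lambda)-x^*$ and at $m_\eta(\lambda')-x^*$. As $u=s(\lambda)-s(\lambda')$, the left side of the last display is $\mathcal O(\eta)$.

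\subsubsection*{The Path and its Gap}
Stationarity and \eqref{P1} give $\EE\ip{g}{X^+-z}\le0$. Hence $\ip{A^T\lambda}{m_\eta(\lambda)-z}\le C$ for all $z\in\XX$, with $C$ independent of $\lambda$. By \eqref{slater},
$$\ip{T_\eta(\lambda)}{\lambda}\ge c\|\lambda\|-C.$$
Since $T_\eta$ is continuous, Brouwer's theorem gives a zero, and all zeros lie in a ball independent of $\eta$. The zero is unique by a). Boundedness, uniqueness and Lemma \ref{lem:mix} give continuity of the path. By Lemma \ref{lem:diss}a), the invariant law gives positive mass to $\operatorname{int}\XX$, so its mean lies in $\operatorname{int}\XX$.

From now on let $\lambda=\lambda^c(\eta)$. Choose $\hat x\in\XX$ with $-F_\lambda(\hat x)\in N(\hat x)$. We claim that $\Gap(x,\lambda)\le C\ip{F_\lambda(x)}{x-\hat x}$ on $\XX$. In case (G), this follows from
$$\ip{F_\lambda(z)}{x-z}\le\LL(z,\lambda)-\LL(x,\lambda)\le\LL(\hat x,\lambda)-\LL(x,\lambda)\le\ip{F_\lambda(x)}{x-\hat x}.$$
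In case (S), put $f=F(z)-F(\hat x)$. Then $\ip{F_\lambda(z)}{z-\hat x}\ge\|f\|^2/L$, so
\begin{align*}
\ip{F_\lambda(z)}{x-z}&\le\ip{F_\lambda(\hat x)}{x-\hat x}+\ip{f}{x-\hat x}-\|f\|^2/L\\
&\le\ip{F_\lambda(\hat x)}{x-\hat x}+\tfrac L4\|x-\hat x\|^2.
\end{align*}
The first term is non-negative, and strong monotonicity gives the claim with $C=\max\{1,L/(4\rho)\}$. By \eqref{stat},
\begin{equation}\label{gap}
\EE\Gap(X,\lambda^c(\eta))\le C\eta.
\end{equation}
In case (G), the identity $A\,\EE X=b_0$ and \eqref{stat} with $z=\hat x$ also give
\begin{equation}\label{dualgap}
\big(\Phi(\lambda^c(\eta))-\Phi^*\big)+\EE G(X)=\Phi(\lambda^c(\eta))-\EE H_0(X)\le C\eta.
\end{equation}
Jensen's inequality applied to \eqref{gap} and \eqref{dualgap} completes b).

\subsubsection*{Dual Limit Points}
Suppose that $\lambda^c(\eta)\to\lambda_\infty$ along a sequence $\eta\downarrow0$. Fix $x^*\in\XX^*$ and $\lambda^*\in\ri\Lambda^*$, and put $s^*=s(\lambda^*)$ and $s_\infty=s(\lambda_\infty)$. Since $A\,\EE X=Ax^*$, \eqref{stat} gives
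\begin{equation}\label{twoterms}
\EE\ip{g}{X-x^*}=\EE\ip{F(X)-F(x^*)}{X-x^*}+\EE\ip{s^*}{X-x^*}\le C\eta.
\end{equation}
Both integrands in the middle are non-negative. Hence $F(X)\to F(x^*)$ in mean square, and $\Gamma:=\ip{s^*}{X-x^*}/\eta\ge0$ has bounded mean.

Write $X^+=X-\eta(g+\nu)$ as in \eqref{normal}. The vectors $\nu$ are bounded in mean square, and $\EE\nu=-\EE g$ by stationarity. Along a subsequence, $(\Gamma,M,g,\nu)$ converges in law to some $(\Gamma_\infty,M,s_\infty-M,\nu_\infty)$. Here $\Gamma_\infty$ is finite and independent of $M$, and $\EE\nu_\infty=-s_\infty$.

We first locate $\nu_\infty$. Since $\nu\in N(X^+)$,
$$0\le\max_{z\in\XX}\ip{\nu}{z-x^*}=\ip{\nu}{X^+-x^*}\le\frac{\|X-\eta g-x^*\|^2-\|X^+-x^*\|^2}{2\eta}.$$
The mean of the right side is $-\EE\ip{g}{X-x^*}+\frac\eta2\EE\|g\|^2\le C\eta$. Thus $\nu_\infty\in N(x^*)$ almost surely. By Lemma \ref{lem:face},
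\begin{equation}\label{N0}
\nu_\infty\in N_0\ \text{almost surely, where $N_0$ is the face of $N(x^*)$ with }-s_\infty\in\ri N_0.
\end{equation}

We next show that $-s^*\in N_0$. Fix $t>0$, and put $y=(X^+-X)/\eta=-(g+\nu)$ and $e=g-ts^*$. We have $\ip{\nu}{y}\ge0$ and $-\ip{s^*}{y}\le\Gamma$. Therefore
$$\|y\|^2\le-\ip gy\le t\Gamma+\|e\|\|y\|,$$
which gives $\|y\|\le\sqrt{t\Gamma}+\|e\|$. Since $\nu+ts^*=-y-e$, we obtain in the limit
$$\|\nu_\infty+ts^*\|\le\sqrt{t\Gamma_\infty}+2\|s_\infty-M-ts^*\|\quad\text{almost surely}.$$
Choose $\Gamma_0$ with $\Prob(\Gamma_\infty\le\Gamma_0)>0$. By independence and Assumption \ref{as:noise}, the right side is at most $\sqrt{t\Gamma_0}+2$ with positive probability. As $N_0$ is a cone, $\dist(-s^*,N_0)\le(\sqrt{t\Gamma_0}+2)/t$. Letting $t\to\infty$ gives $-s^*\in N_0$.

Since $-s_\infty\in\ri N_0$, it follows that $-s_\infty-\epsilon(s_\infty-s^*)\in N_0$ for some $\epsilon>0$. This says that $\lambda_\infty+\epsilon(\lambda_\infty-\lambda^*)\in\Lambda^*$. By \eqref{prolong}, $\lambda_\infty\in\ri\Lambda^*$.

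\subsubsection*{Primal Limit Points}
In case (S), $\XX^*=\{x^*\}$, and $x^c(\eta)\to x^*$ by \eqref{twoterms}. In case (G), let $\pi$ be a weak limit of the laws of $X$ along a sequence $\eta\downarrow0$. By \eqref{dualgap}, $\int G\,d\pi=0$ and $(\Phi(\lambda^c(\eta))-\Phi^*)/\eta\le C$. Integrate Lemma \ref{lem:spread}a) against the invariant law. The left side vanishes, and letting $\eta\downarrow0$ gives \eqref{spread} with $\pi'=\pi$. By Lemma \ref{lem:spread}b), the mean of $\pi$ lies in $\ri\XX^*$. Every limit point of $x^c(\eta)$ is such a mean. \qed

\section{Proofs required for Theorem \ref{thm:main}}\label{app:main}
Put $g_j=F_{\lambda_j}(x_j)-M_{j+1}$ and $\chi_{j+1}=1+\|M_{j+1}\|^2$. Let $\FF_j$ be generated by $M_1,\dots,M_j$ and, when a reference is used, its initial state. We use the following standard inequality (see \cite{Rio} for the scalar case). For $q\ge2$ and random vectors with $\EE[V\mid U]=0$,
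\begin{equation}\label{smooth}
\|U+V\|_q^2\le\|U\|_q^2+(q-1)\|V\|_q^2.
\end{equation}
Indeed, $t\mapsto\|U+tV\|_q^2$ has derivative zero at $0$, and by H\"older's inequality its second derivative is at most $2(q-1)\|V\|_q^2$.

\subsection{Proof for Lemma \ref{lem:stab}}
\subsubsection*{A Bound over Windows}
Fix $x^*\in\XX^*$ and define the regularized gap function \cite{Fuku}
$$Q(\lambda)=\max_{z\in\XX}\Big\{\ip{s(\lambda)}{x^*-z}-\tfrac L4\|x^*-z\|^2\Big\}.$$
The maximizer $z(\lambda)=\PP(x^*-2s(\lambda)/L)$ is Lipschitz in $\lambda$. The function $Q$ is continuous, non-negative, and zero exactly on $\Lambda^*$. By \eqref{slater}, $Q(\lambda)\ge c\|\lambda\|-C$. For $x\in\XX$, $\lambda^*\in\Lambda^*$, $z=z(\lambda)$ and $f=F(x)-F(x^*)$,
\begin{align}
\ip{F_\lambda(x)}{x-z}-\ip{\lambda-\lambda^*}{Ax-b_0}&=\ip{F_{\lambda^*}(x)}{x-x^*}+\ip{F_\lambda(x)}{x^*-z}\nonumber\\
&\ge\tfrac1L\|f\|^2+\ip{s(\lambda)+f}{x^*-z}\ge Q(\lambda).\label{Qineq}
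\end{align}
Put $z_j=z(\lambda_j)$. From \eqref{P1} and Young's inequality,
$$2\ip{g_j}{x_j-z_j}\le\frac{\|x_j-z_j\|^2-\|x_{j+1}-z_j\|^2}{\alpha_j}+2\ip{\lambda_j}{A(x_j-x_{j+1})}+\alpha_j\|F(x_j)-M_{j+1}\|^2.$$
Expand $\|\lambda_{j+1}-\lambda^*\|^2$, and use \eqref{Qineq} and $\beta_j\le C\alpha_j$. This gives
\begin{align}
\|\lambda_{j+1}-\lambda^*\|^2\le{}&\|\lambda_j-\lambda^*\|^2-2\beta_jQ(\lambda_j)+\frac{\beta_j}{\alpha_j}\big(\|x_j-z_j\|^2-\|x_{j+1}-z_j\|^2\big)\nonumber\\
&+2\beta_j\ip{\lambda_j}{A(x_j-x_{j+1})}+2\beta_j\ip{M_{j+1}}{x_j-z_j}+C\alpha_j\beta_j\chi_{j+1}.\label{onestep}
\end{align}

Call $[k,n]$ a \emph{window} if $\sum_{j=k}^{n-1}\beta_j\le2$, and a \emph{full window} if this sum is also at least $1$. We sum the last four terms of \eqref{onestep} over a window. Both $\lambda_j$ and $z_j$ change by at most $C\beta_j$ per step. So summation by parts bounds the first two sums by $C\beta_k/\alpha_k$ and $C\beta_k(1+\|\lambda_k\|)$. By \eqref{smooth} and Doob's inequality, the maximum over $n$ of the third sum has $L^q$ norm at most $C_q\sqrt{\beta_k}$. The maximum of the fourth has $L^q$ norm at most $C_q\alpha_k$.

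These four terms do not involve $\lambda^*$. Put $D_j=\dist(\lambda_j,\Lambda^*)$ and take $\lambda^*$ nearest to $\lambda_k$. For every window we obtain
\begin{equation}\label{window}
D_n^2\le D_k^2-2\sum_{j=k}^{n-1}\beta_jQ(\lambda_j)+\varepsilon_k(1+D_k),\qquad\|\varepsilon_k\|_q\le C_qk^{-\iota},
\end{equation}
where $\iota=\min\{\bfr-\af,\bfr/2,\af\}>0$.

\subsubsection*{Boundedness}
By Markov's inequality and a union bound, for any $q$ the event
$$\{\varepsilon_i\le i^{-\iota/2}\text{ for all }i\ge\sqrt k\}$$
has probability at least $1-C_qk^{-q}$. Work on this event, with $k$ large, and split the times from $\lceil\sqrt k\rceil$ onward into consecutive full windows.

Within a window, $D_j$ changes by at most a constant $C_0$. So on a window starting at $i$ we have $Q(\lambda_j)\ge cD_i-C$. By \eqref{window}, there are $R_0,c_0>0$ such that a full window starting with $D_i\ge R_0$ ends with distance at most $D_i-c_0$. The initial distance is at most $Ck^{(1-\bfr)/2}$, and at least $ck^{1-\bfr}$ windows end before time $k$. Hence one of them starts below $R_0$, and $D_j\le R_0+2C_0$ from then on. This proves the tail bound.

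For the mean-field reference, apply \eqref{Qineq} at $(\bar x_j,\bar\lambda_j)$ and take expectations. This gives \eqref{onestep} for $\bar\lambda_j$ with the right side replaced by its mean. So \eqref{window} holds with deterministic $\varepsilon_k$, and the same argument proves boundedness.

\subsubsection*{Convergence to $\Lambda^*$}
Almost surely, $\varepsilon_k\to0$ and $\bar D=\limsup D_n<\infty$. Suppose $\bar D>0$, and choose full windows $[k,n]$ with $n\to\infty$ and $D_n\to\bar D$. Applying \eqref{window} to $[j,n]$ shows that eventually $D_j\ge\bar D/2$ for all $j\in[k,n]$. So $Q(\lambda_j)\ge c_1>0$ on these windows. Then \eqref{window} gives $\bar D^2\le\bar D^2-2c_1$, a contradiction. \qed

\medskip
Since $\|\lambda_k\|\le C(k+1)$ surely, the tail bound also gives $\sup_k\EE\|\lambda_k\|^2<\infty$.

\subsection{Proof for Lemma \ref{lem:comp}}
Enlarge $R$ so that it also bounds both reference multipliers. Take $n$ large enough that $\theta\le1$, that $\alpha_k\le\eta_0$, and that $r_j:=\beta_{j+1}/\alpha_j$ is non-increasing for $j\ge k$. On $[k,n]$, the step sizes are within constant factors of $\alpha_n$ and $\beta_n$. We have $\eta_j=(1-\epsilon_j)\alpha_j$ with $0\le\epsilon_j\le h\le1/4$. With $\tau=\alpha_n^{-(1+\kappa)/2}$,
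\begin{equation}\label{scales}
\beta_n\tau\le\theta,\qquad r_j\le C\theta,\qquad\gamma\le\beta_n\le\gamma\tau=\sqrt{\gamma\theta}.
\end{equation}
Write $\delta_j=x_j-\bar x_j$, $\bar g_j=F_{\bar\lambda_j}(\bar x_j)-M_{j+1}$ and $J_j=\ip{F(x_j)-F(\bar x_j)}{\delta_j}\ge0$.

\subsubsection*{The Corrector}
Define
$$w_j=\sum_{i=j}^n\beta_iA\big(\EE[\bar x_i\mid\FF_j]-\EE\bar x_i\big),\qquad e_j=\beta_jA\delta_j+w_j,\qquad v_j=\lambda_j-\bar\lambda_j+e_j.$$
For $j<n$, the two multiplier updates give $v_j=\lambda_{j+1}-\bar\lambda_{j+1}+\EE[w_{j+1}\mid\FF_j]$. Hence
\begin{equation}\label{vrec}
v_{j+1}=v_j+\beta_{j+1}A\delta_{j+1}+\zeta_{j+1},\qquad\zeta_{j+1}:=w_{j+1}-\EE[w_{j+1}\mid\FF_j].
\end{equation}
The reference is a Markov chain, so $w_j=W_j(\bar x_j)$ for a deterministic function $W_j$, and $\EE w_j=0$. Lemma \ref{lem:mix} gives
\begin{equation}\label{Wlip}
\|W_j(x)-W_j(x')\|\le C\beta_n\tau(\|x-x'\|+\alpha_n).
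\end{equation}
This bounds $w_j$. Comparing $W_{j+1}(\bar x_{j+1})$ with $W_{j+1}(\bar x_j)$ bounds $\zeta_{j+1}$. We get
\begin{equation}\label{ezeta}
\|e_j\|\le C\beta_n\tau\le C\theta,\qquad\|\zeta_{j+1}\|^2\le C\gamma\theta\chi_{j+1}.
\end{equation}

In case (S) we need a better bound on $e_j$. Let $\bar x'$ be an independent copy of the reference. By \eqref{nonexp} and \eqref{smooth}, whenever $\eta_j\le\eta_0$,
$$\|\bar x_{j+1}-\bar x'_{j+1}\|_q^2\le(1-\rho\eta_j)\|\bar x_j-\bar x_j'\|_q^2+C_q\eta_j^2.$$
Thus $\|\bar x_j-\bar x_j'\|_q^2\le C_q\eta_j$. For the stationary reference this is immediate. For the mean-field reference it follows by induction, since $\alpha_j-\alpha_{j+1}=o(\alpha_j^2)$. Combining this with \eqref{Wlip},
\begin{equation}\label{eS}
\|e_j\|_q\le C_q\beta_n/\sqrt{\alpha_n}\qquad\text{in case (S)}.
\end{equation}

\subsubsection*{Recursive Bound}
Let $Y_j=\|v_j\|^2+r_j\|\delta_j\|^2$, and let $\mathcal E_j$ be the event that $\|\lambda_i\|\le R$ for $k\le i\le j$. On $\mathcal E_j$,
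\begin{equation}\label{Yclose}
Y_j\le C,\qquad\big|Y_j-\|\lambda_j-\bar\lambda_j\|^2\big|\le C\theta,\qquad\|\delta_{j+1}-\delta_j\|\le C\alpha_n\sqrt{\chi_{j+1}}.
\end{equation}
Apply Lemma \ref{lem:diss}b) with $\eta=\alpha_j$, $y=(1-\epsilon_j)\bar g_j-F(\bar x_j)$ and
$$u_j=A^T(\lambda_j-\bar\lambda_j)+\epsilon_j\bar g_j=A^Tv_j-A^Te_j+\epsilon_j\bar g_j.$$
Denote the indicator by $\mathbb I_{j+1}$. Since $\alpha_j\le2\eta_j$, Lemma \ref{lem:diss}a) gives $\EE[\mathbb I_{j+1}\mid\FF_j]\ge p_R$. Multiply the resulting inequality by $r_j$ and add the expansion of $\|v_{j+1}\|^2$ from \eqref{vrec}. The terms $\pm2\beta_{j+1}\ip{A^Tv_j}{\delta_{j+1}}$ cancel, and we obtain
\begin{align}
Y_{j+1}\le{}&Y_j-\frac{\gamma}{18}\mathbb I_{j+1}\min\{\|u_j\|^2,1\}-\beta_{j+1}J_j+2\beta_{j+1}\ip{A^Te_j-\epsilon_j\bar g_j}{\delta_{j+1}}\nonumber\\
&+2\ip{v_j}{\zeta_{j+1}}+C\gamma\theta\chi_{j+1}.\label{Yrec}
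\end{align}
We now work on $\mathcal E_j$. By \eqref{ezeta} and \eqref{Yclose}, replacing $\delta_{j+1}$ by $\delta_j$ in \eqref{Yrec} costs at most $C\gamma(\theta+h)\chi_{j+1}$. Three terms remain to be treated.

\emph{The dissipation.} Since $A^T$ is injective and $v_j$ is bounded,
$$\min\{\|u_j\|^2,1\}\ge\tfrac12\min\{\|A^Tv_j\|^2,1\}-\|u_j-A^Tv_j\|^2\ge cY_j-C(\theta+h)\chi_{j+1}.$$

\emph{The step size mismatch.} We have $\ip{F_{\bar\lambda_j}(\bar x_j)}{\bar x_j-x_j}\le J_j+\Gap(\bar x_j,\bar\lambda_j)$. Therefore
$$-2\epsilon_j\ip{\bar g_j}{\delta_j}\le2\epsilon_j\ip{M_{j+1}}{\delta_j}+\tfrac12J_j+2h\Gap(\bar x_j,\bar\lambda_j).$$
If $h\ne0$, the reference is stationary. Then \eqref{gap} shows that $\beta_{j+1}h\Gap(\bar x_j,\bar\lambda_j)$ has mean at most $C\gamma h$.

\emph{The corrector.} Consider $\beta_{j+1}\big(2\ip{A^Te_j}{\delta_j}-\frac12J_j\big)$. In case (G), it is at most $C\beta_n^2\tau=C\gamma\theta$. In case (S), Young's inequality and $J_j\ge\rho\|\delta_j\|^2$ bound it by $C\beta_n\|e_j\|^2$. By \eqref{eS}, this bound has $L^q$ norm at most $C_q\beta_n^3/\alpha_n\le C_q\gamma\theta$.

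Collecting these estimates, we have on $\mathcal E_j$
\begin{equation}\label{final}
Y_{j+1}\le(1-c\gamma)Y_j+\xi_{j+1}+\gamma\varrho_{j+1}.
\end{equation}
Here $\varrho_{j+1}\ge0$ and $\EE\varrho_{j+1}\le C(\theta+h)$, and $\|\varrho_{j+1}\|_q\le C_q\theta$ when $h=0$. For a suitable constant $c'>0$, the remaining term is the martingale difference
$$\xi_{j+1}=\mathbf 1_{\mathcal E_j}\Big(2\ip{v_j}{\zeta_{j+1}}+2\beta_{j+1}\epsilon_j\ip{M_{j+1}}{\delta_j}-c'\gamma\big(\mathbb I_{j+1}-\EE[\mathbb I_{j+1}\mid\FF_j]\big)Y_j\Big).$$
By \eqref{scales} and \eqref{ezeta}, $\|\xi_{j+1}\|_q\le C_q\sqrt{\gamma\theta}$.

\subsubsection*{Final Bounds}
Iterate \eqref{final} and use \eqref{Yclose}. On $\mathcal E_n$, the claimed inequality holds with
$$Z=C\theta+\sum_{j=k}^{n-1}(1-c\gamma)^{n-1-j}(\xi_{j+1}+\gamma\varrho_{j+1}).$$
The martingale part has mean zero, and by \eqref{smooth} its $L^q$ norm is at most $C_q\sqrt\theta$. The weights $\gamma(1-c\gamma)^{n-1-j}$ sum to at most $C\min\{1,\gamma(n-k)\}$. So $Z$ satisfies the stated bounds.

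Finally, set $Z_{k,n}=Z+\mathbf 1_{\mathcal E_n^c}(\|\lambda_n-\bar\lambda_n\|^2+|Z|)$, so that the inequality holds everywhere. All moments of the factor in parentheses grow at most polynomially in $n$. By Lemma \ref{lem:stab} and the Cauchy--Schwarz inequality, the added term has $L^q$ norm at most $C_q/n\le C_q\theta$. \qed

\subsection{Proof for Theorem \ref{thm:main}}
Convergence to $\Lambda^*$ is part of Lemma \ref{lem:stab}.

\subsubsection*{Part a)}
For $\lambda^*\in\Lambda^*$, let $V_k=\|\lambda_k-\lambda^*\|^2+(\beta_k/\alpha_k)\|x_k-x^*\|^2$. By \eqref{P2} and $\ip{F_{\lambda^*}(x_k)}{x_k-x^*}\ge0$,
$$\EE[V_{k+1}\mid\FF_k]\le V_k+C\alpha_k\beta_k(1+V_k).$$
Here $\sum\alpha_k\beta_k<\infty$. So $(1+V_k)\prod_{j\ge k}(1+C\alpha_j\beta_j)$ is a non-negative supermartingale, and $\|\lambda_k-\lambda^*\|$ converges almost surely. By density, this holds simultaneously for all $\lambda^*\in\Lambda^*$. The sequence has a limit point in $\Lambda^*$, so it converges to some $\lambda_\infty\in\Lambda^*$. Fatou's lemma also gives
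\begin{equation}\label{stay}
\EE\big[\|\lambda_\infty-\lambda^*\|^2\mid\FF_n\big]\le C\Big(\|\lambda_n-\lambda^*\|^2+\frac{\beta_n}{\alpha_n}+\sum_{j\ge n}\alpha_j\beta_j\Big).
\end{equation}

The set $A\XX-b_0$ is a neighborhood of $0$, and $\sum\beta_j=\infty$. So for every large $n$ there is $z\in\XX$ with
$$Az-b_0=\frac{\lambda^*-\lambda_1}{\sum_{j=1}^{n-1}\beta_j}.$$
Some values of $M_1,\dots,M_{n-1}$ give $x_1=\dots=x_{n-1}=z$, and hence $\lambda_n=\lambda^*$. The iterates depend continuously on the noise, which has full support. Thus $\Prob(\|\lambda_n-\lambda^*\|<\epsilon)>0$ for every $\epsilon>0$. Take $n$ large and $\epsilon$ small in \eqref{stay}. By Markov's inequality, $\lambda_\infty$ lies in any given neighborhood of $\lambda^*$ with positive probability.

\subsubsection*{Part b)}
Use Lemma \ref{lem:comp} with the mean-field reference and $k=\lceil3n/4\rceil$. Since $\af+\bfr\le1$, the quantity $\gamma(n-k)$ is bounded away from zero. Since $\theta$ decays polynomially, the Borel--Cantelli lemma gives $Z_{k,n}\to0$ almost surely. Hence the finite number $\ell=\limsup\|\lambda_n-\bar\lambda_n\|^2$ satisfies $\ell\le e^{-c}\ell$, so $\ell=0$.

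\subsubsection*{Part c)}
Use the stationary reference with $n-k=\lceil(\log n)/(c\gamma)\rceil$, where $c$ is the constant of Lemma \ref{lem:comp}. Then $h\le C(\log n)/n^{1-\af-\bfr}\to0$, so this $k$ is admissible for large $n$. The lemma gives
$$\EE\|\lambda_n-\lambda^c(\alpha_n)\|^2\le C(1/n+\theta+h),$$
which implies \eqref{rate}. Together with b), it shows that the deterministic difference between the mean-field multiplier and $\lambda^c(\alpha_n)$ tends to zero. Almost sure convergence then follows from b). The claim about limit points follows from Theorem \ref{thm:path}c).

\subsubsection*{Part d)}
Let $\lambda^\dagger$ be the limit of the path, and let $\ell=\limsup\EE\|\lambda_n-\lambda^\dagger\|^2<\infty$. Fix $h_0\in(0,1/4)$ and use the stationary reference with $k=\lceil(1-h_0)n\rceil$. Then $\gamma(n-k)\to\alpha\beta h_0$, so
$$\ell\le e^{-c\alpha\beta h_0}\ell+Ch_0^2.$$
Hence $\ell\le Ch_0$, and letting $h_0\downarrow0$ gives $\ell=0$. As in c), part b) turns this into almost sure convergence. \qed

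\section{Proof for Theorem \ref{thm:poly}}\label{app:poly}
Fix $x^*\in\XX^*$. The relatively open convex set $-s(\ri\Lambda^*)$ lies in the relative interior of a single face $N_0$ of $N(x^*)$ \cite[Theorem 18.2]{Rock}. Since $\XX$ is a polytope, every vector in $\ri N_0$ exposes the same face $S\ni x^*$ of $\XX$, and $V:=\operatorname{span}N_0=(S-x^*)^\perp$. If $V=\{0\}$, then $\Lambda^*$ is a single point and there is nothing to prove.

Otherwise, let $\Pi$ be the orthogonal projection onto $V$, and let $K$ be the polar cone of $N_0$ within $V$. The cone $K$ contains $\Pi(\XX-x^*)$, so it has non-empty interior in $V$.

Take a sequence $\eta\downarrow0$ along which $\lambda^c(\eta)\to\lambda_\infty$. We use $X,X^+,g,\nu,s_\infty$ from the proof of Theorem \ref{thm:path}. Since $\lambda_\infty\in\ri\Lambda^*$, the face in \eqref{N0} is the present $N_0$. Put
$$W=\Pi(X-x^*)/\eta,\qquad W^+=\Pi(X^+-x^*)/\eta.$$

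\subsubsection*{Bound on the Second Moment}
Let $S'\subset\XX$ be non-empty, closed and convex, and let $\mathsf d=\dist(\cdot,S')$. Suppose that for some set $\mathcal B$ and some $c>0$,
\begin{equation}\label{drift}
\ip{F_{\lambda_\infty}(x)}{x-\PP_{S'}x}\ge c\,\mathsf d(x)\qquad\text{for }x\in\XX\setminus\mathcal B.
\end{equation}
For small $\eta$ in our sequence, the same holds for $F_{\lambda^c(\eta)}$ with constant $c/2$. With $y=X-\PP_{S'}X$, Taylor's formula gives
$$\mathsf d(X^+)^3\le\|y-\eta g\|^3\le\|y\|^3-3\eta\|y\|\ip yg+3\eta^2\|g\|^2(\|y\|+\eta\|g\|).$$
By stationarity, $\EE\mathsf d(X)^2\le C(\Prob(X\in\mathcal B)+\eta\EE\mathsf d(X)+\eta^2)$. Hence
\begin{equation}\label{second}
\EE\mathsf d(X)^2\le C\big(\eta^2+\Prob(X\in\mathcal B)\big).
\end{equation}

We first apply this with $\mathcal B=\emptyset$. Fix $\delta>0$. In case (S), take $S'=\XX\cap B(x^*,\delta)$. For $x\in\XX$, the point $\PP_{S'}x$ lies on the segment $[x^*,x]$, so \eqref{drift} holds with $c=\rho\delta$.

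In case (G), define $G$ using $\lambda^*=\lambda_\infty$, and take $S'=\{x\in\XX:G(x)\le\delta\}$. For $x\notin S'$, convexity shows that the left side of \eqref{drift} is at least $G(x)-\delta$. The point $x^*+\delta(x-x^*)/G(x)$ lies in $S'$, so $\mathsf d(x)\le D(G(x)-\delta)/\delta$. Thus \eqref{drift} holds with $c=\delta/D$.

In both cases, $S'$ decreases as $\delta\downarrow0$ to $\{x\in\XX:-F_{\lambda_\infty}(x)\in N(x)\}$. On this set $F=F(x^*)$, by co-coercivity. So for each $\epsilon>0$, the set
$$\mathcal B_\epsilon=\{x\in\XX:\|F(x)-F(x^*)\|\ge\epsilon\}$$
is at positive distance from $S'$ when $\delta$ is small. Chebyshev's inequality and \eqref{second} give $\Prob(X\in\mathcal B_\epsilon)\le C_\epsilon\eta^2$.

Now take $S'=S$, which is the set of minimizers of $\ip{s_\infty}{\cdot}$ on $\XX$. Hoffman's bound \cite{Hoff} gives $\ip{s_\infty}{x-\PP_Sx}\ge2c\dist(x,S)$ on $\XX$ for some $c>0$. So \eqref{drift} holds with $\mathcal B=\mathcal B_c$, and \eqref{second} gives
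\begin{equation}\label{Wbound}
\EE\|W\|^2\le\eta^{-2}\,\EE\dist(X,S)^2\le C.
\end{equation}

\subsubsection*{The Limiting Walk}
Along a subsequence, $(W,M,\nu,W^+)$ converges in law to some $(W_\infty,M,\nu_\infty,W^+_\infty)$. The vectors $W_\infty$ and $W_\infty^+$ lie in $K$ and have the same law. Also, $W_\infty$ is independent of $M$, and $\nu_\infty\in N_0$ by \eqref{N0}. Passing to the limit in $W^+=W-\Pi(g+\nu)$ gives
$$W_\infty^++\nu_\infty=W_\infty-s_\infty+\Pi M.$$

The vectors $y^+=(X^+-\PP_SX^+)/\eta$ are tight by \eqref{Wbound}. They satisfy $\Pi y^+=W^+$ and $\ip{\nu}{y^+}\ge0$. Since $\nu-\Pi\nu\to0$ in probability, we get $\ip{\nu_\infty}{W_\infty^+}\ge0$. Polarity gives the reverse inequality. By Moreau's decomposition in $V$,
\begin{equation}\label{walk}
W^+_\infty=\PP_K(W_\infty-s_\infty+\Pi M).
\end{equation}
Thus the law of $W_\infty$ is invariant for this reflected walk. By \eqref{Wbound}, it has a finite second moment, and $\EE W\to\EE W_\infty$.

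For $\lambda,\lambda'\in\Lambda^*$, the vector $s(\lambda)-s(\lambda')=A^T(\lambda-\lambda')$ lies in $V$. Since $A(\EE X-x^*)=0$, it is orthogonal to $\EE W$. Hence
\begin{equation}\label{orth}
\ip{s(\lambda)-s(\lambda')}{\EE W_\infty}=0\qquad\text{for all }\lambda,\lambda'\in\Lambda^*.
\end{equation}

\subsubsection*{Uniqueness of the Limit}
Take two limit points of the path, with slacks $s$ and $s'$, and the invariant laws just constructed. Drive the two walks \eqref{walk} by the same noise. The couplings of the two laws form a weakly compact convex set, which the Feller kernel of the pair preserves. Ces\`aro averaging therefore gives an invariant coupling.

Let $\delta$ and $\delta^+$ be the difference of the two walks before and after one stationary step. Monotonicity of the normal cone of $K$ gives
$$\|\delta^+\|^2\le\|\delta\|^2-2\ip{s-s'}{\delta^+}-\|\delta^+-\delta\|^2.$$
Take expectations and use \eqref{orth}. We get $\delta^+=\delta$ almost surely. On the other hand, $K$ is a cone with interior in $V$, and $\Pi M$ has full support in $V$. So with positive probability both $\Pi M-s$ and $\Pi M-s'$ lie in $K$. On this event neither walk is reflected, and $\delta^+-\delta=s'-s$. Hence $s=s'$. Since $A^T$ is injective, the two limit points coincide. Together with Theorem \ref{thm:main}c) and d), this proves a).

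\subsubsection*{The Barrier for a Box}
For a box, $V=\RR^I$ and $K=\{y\in V:\varsigma_iy_i\ge0\text{ for }i\in I\}$. By \eqref{walk}, $U_i=\varsigma_i(W_\infty)_i$ is stationary for the Lindley recursion
$$U^+=\max\{U-t_i+S_1^i,0\},\qquad t_i=|s_i(\lambda^\dagger)|>0.$$
For drift $-t<0$, the unique invariant law of this recursion is that of $\max_{n\ge0}(S^i_n-nt)$. By Spitzer's formula \cite{Spitzer,Asm}, its mean is
$$\mu_i(t)=\sum_{n\ge1}\frac1n\,\EE\max\{S_n^i-nt,0\}.$$

The bound $\max\{S-nt,0\}^2\le S^4/(nt)^2$ shows that $\psi_i(t)<\infty$ for $t>0$. Tonelli's theorem gives $\psi_i(t)=\int_t^\infty\mu_i(u)\,du$. On $(0,\infty)$, the function $\mu_i$ is finite and convex, hence continuous. It is strictly decreasing because the noise has full support. So $\psi_i$ is strictly convex and $\psi_i'=-\mu_i$. Equation \eqref{orth} now reads
$$\sum_{i\in I}\psi_i'(t_i)\big(|s_i(\lambda)|-t_i\big)=0\qquad\text{for all }\lambda\in\Lambda^*.$$
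The map $\lambda\mapsto(|s_i(\lambda)|)_{i\in I}$ is affine and injective on $\Lambda^*$. Hence $\lambda^\dagger$ is the unique minimizer.

Kingman's heavy-traffic formula \cite{King,Asm} states that $2t\mu_i(t)\to\sigma_i^2$ as $t\downarrow0$. Integrating it gives the asymptotics of $\psi_i$. It also gives
$$\psi_i(t/\omega)-\psi_i(1/\omega)\to-\tfrac12\sigma_i^2\log t\qquad\text{as }\omega\to\infty,$$
locally uniformly in $t>0$. Multiplying the noise by $\omega$ replaces $\psi_i(t)$ by $\omega^2\psi_i(t/\omega)$. So, after normalization, the convex objectives converge locally uniformly on $\ri\Lambda^*$ to $-\frac12\sum_i\sigma_i^2\log|s_i(\lambda)|$. This limit has a unique minimizer, which lies in $\ri\Lambda^*$. By convexity, the minimizers converge to it. \qed

\section{Proof for Theorem \ref{thm:primal}}\label{app:primal}
We use $x^*,\lambda^*,G,\varphi_t$ from Lemma \ref{lem:spread}, and put $\Delta_j=\Phi(\lambda_j)-\Phi^*\ge0$. All sums run over $k\le j<2k$. The hypotheses imply $\af<1/4$. By Lemma \ref{lem:stab}, almost surely $\|\lambda_j\|\le R$ for all large $j$.

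\subsubsection*{Bound on the Average Gap}
We claim that there is a deterministic $C_*$ such that, almost surely for all large $k$,
\begin{equation}\label{avg}
\sum\big(\Delta_j+G(x_j)\big)\le C_*k\alpha_k.
\end{equation}
We start from the identity
$$\Delta_j+G(x_j)=\big[\Phi(\lambda_j)-\LL(x_j,\lambda_j)\big]+\frac{\|\lambda_j-\lambda^*\|^2-\|\lambda_{j+1}-\lambda^*\|^2}{2\beta_j}+\frac{\beta_j}2\|Ax_j-b_0\|^2.$$
The last two terms sum to at most $C(1/\beta_k+k\beta_k)$. This is at most $Ck\alpha_k$ because $\af+\bfr\le1$.

For the first term, let $z_j$ maximize $\LL(z,\lambda_j)-\frac{\alpha_k}2\|z\|^2$ over $\XX$. Strong concavity gives $\|z_{j+1}-z_j\|\le C\beta_k/\alpha_k$. By concavity of $\LL(\cdot,\lambda_j)$ and \eqref{P2},
$$\Phi(\lambda_j)-\LL(x_j,\lambda_j)\le C\alpha_k+\frac{\|x_j-z_j\|^2-\|x_{j+1}-z_j\|^2}{2\alpha_j}+\ip{M_{j+1}}{x_j-z_j}+\frac{\alpha_j}2\|g_j\|^2.$$
Summation by parts bounds the sum of the fractions by $C(1/\alpha_k+k\beta_k/\alpha_k^2)\le Ck\alpha_k$. The martingale sum has $L^q$ norm at most $C_q\sqrt k$, so it is $o(k\alpha_k)$ almost surely by the Borel--Cantelli lemma. By the strong law of large numbers, the last terms eventually sum to at most $Ck\alpha_k$. This proves \eqref{avg}.

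\subsubsection*{Mass near the Solution}
Define the $\FF_j$-measurable weights
$$\omega_j=\min\Big\{1,\max\Big\{0,\,2-\frac{\Delta_j}{2C_*\alpha_k}\Big\}\Big\}.$$
By \eqref{avg} and Markov's inequality, $\sum\omega_j\ge k/2$ for all large $k$. Since $\Phi$ is Lipschitz, $|\omega_{j+1}-\omega_j|\le C\beta_k/\alpha_k$. If $\omega_j>0$, then $\Delta_j\le8C_*\alpha_j$, and \eqref{slater} bounds $\lambda_j$ by a deterministic constant.

Fix an integer $t\ge1$. Summation by parts gives
$$\Big|\sum\frac{\omega_j}{\alpha_j^2}\big(\varphi_t(x_{j+1})-\varphi_t(x_j)\big)\Big|\le C\Big(\frac1{\alpha_k^2}+\frac{k\beta_k}{\alpha_k^3}\Big)=o(k).$$
Replacing $\varphi_t(x_{j+1})$ by $\EE[\varphi_t(x_{j+1})\mid\FF_j]$ changes this sum by a martingale term. That term has $L^q$ norm at most $C_{q,t}\sqrt k/\alpha_k$, so it is $o(k)$ almost surely. Lemma \ref{lem:spread}a) now shows that almost surely, for all integers $t\ge1$,
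\begin{equation}\label{occ}
\limsup_{k\to\infty}\frac1k\sum\omega_j\,\varphi_t(x_j)\big(2t\sigma^2\|x_j-x^*\|^2-C'\big)\le0,
\end{equation}
where $C'$ does not depend on $t$.

\subsubsection*{Limit Points}
Fix an outcome for which the preceding almost sure statements hold, and let $\tilde x_k\to\bar x$ along a subsequence. Consider the measure that gives mass $1/k$ to each $x_j$, and the measure that gives it mass $\omega_j/k$. Along a further subsequence, they converge weakly to measures $\pi$ and $\pi'\le\pi$, and $\pi'$ has mass at least $1/2$.

The mean of $\pi$ is $\bar x$. We have $\int G\,d\pi=0$ by \eqref{avg}, and \eqref{spread} holds by \eqref{occ}. Finally,
$$A\tilde x_k-b_0=\frac1k\sum\frac{\lambda_{j+1}-\lambda_j}{\beta_j}=\mathcal O\Big(\frac1{k\beta_k}\Big)\to0,$$
so $A\bar x=b_0$. Lemma \ref{lem:spread}b) gives $\bar x\in\ri\XX^*$. The statement about pairs follows from Theorems \ref{thm:main}c) and \ref{thm:poly}a). \qed

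\end{document}
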